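# In-Context Estimation and Prediction for Polynomial ODEs without an Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer has finitely many weights but accepts contexts of any length. Known in-context guarantees for nonlinear models contain an approximation error that a longer context does not reduce. We ask whether this floor is necessary for parametric ordinary differential equations (ODEs) observed with Gaussian noise. For identifiable families with polynomial drift, sampled at uniformly random times, it is not. For each $\varepsilon>0$ we construct one finite squared-ReLU transformer, with two active attention layers, whose risk is at most $1+\varepsilon$ times the Bayes risk at every context length $n\ge1$. The guarantee covers parameter estimation and prediction within the observation window, and it covers extrapolation for the logistic and Stuart–Landau systems. The main tool is that averaging a squared-ReLU network over the observation times evaluates algebraic functions exactly. We also prove that the conclusion can fail with one attention layer, with analytic parameter dependence, with fixed sampling times, or beyond the observation window.

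## 1 Introduction

A parametric ODE describes a family of dynamical systems that share a governing equation. Fitting one member to noisy measurements is a regular statistical problem: the optimal mean squared error from $n$ observations is of order $1/n$. Classical procedures keep pace with this rate by refining their solver and optimizer as $n$ grows.

*In-context learning* replaces the fit by one forward pass of a pretrained transformer. Ahmed and Yang [1] analyze this approach for families

$$\dot x=f_\omega(x,t),\qquad x(0)=x_0,\qquad \theta=(x_0,\omega)\in\mathbb R^p .$$

Their transformer searches a parameter grid and then runs gradient descent, using neural approximations of the solution and its sensitivities. Its squared error is bounded by $O(\log n/n)$ plus approximation terms that do not depend on $n$. Their trained networks also show errors that level off as the context grows.

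Such a floor looks unavoidable. The solution map is typically transcendental, the feedforward layers are piecewise polynomial, and a fixed network can run only a fixed number of iterations. This leads to our question:

*Must the error of a fixed finite transformer level off, or can one network remain nearly Bayes optimal at all context lengths?*

### 1.1 Main contributions

**1. One transformer for all context lengths.** For polynomial drifts and uniform observation times, a single transformer is within a factor $1+\varepsilon$ of the Bayes risk for every $n\ge1$. At each parameter value, its asymptotic error is within the same factor of the Cramér–Rao bound (Theorem 1).

**2. Exact computation from the context.** In the population limit, one attention layer can divide and solve nondegenerate polynomial systems exactly (Lemma 9). The context also supplies the truncation error of a numerical ODE solver. A finite solver can therefore be made exact while adding arbitrarily little noise (Lemma 11).

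**3. Lower bounds.** One attention layer with bounded scores has a floor for logistic growth (Theorem 3). For some analytic families, no fixed transformer attains any polynomial rate (Theorem 4). Under uniform attention, fixed sampling times and extrapolation can each force a floor (Theorem 5).

**4. Pretraining at a fixed model size.** Empirical risk minimization reaches $1+O(\varepsilon)$ times the Bayes risk with depth and width independent of $n$ (Corollary 6).

### 1.2 Related work

The closest work is [1]. It allows more general drifts and designs than we do, but its networks must grow for the bound to vanish. Model size also grows with accuracy in [3, 7]. Furuya, de Hoop and Peyré [10, 11] obtain one network for all context lengths, with *additive* error $\varepsilon$. Since the Bayes risk tends to zero, an additive guarantee does not imply a multiplicative one.

Exact consistency at finite size is known for linear regression with known design covariance, where a single average suffices [22]. In a model with varying covariance, Barnfield, Sen and Sur [4] show that one attention layer without feedforward layers fails, and they reach optimality as depth tends to infinity. Persistent bias and loss of efficiency in long contexts are studied in [16, 14]. Real division is implemented approximately in [2, 12]. We know of no earlier multiplicative guarantee, uniform in $n$, for a fixed transformer in a nonlinear inverse problem.

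Several ingredients are classical. These include weak-form and integral estimators for ODEs [6, 9], Le Cam's one-step correction (applied to ODEs in [8]), and unbiased estimation of polynomials of a Gaussian mean [21, 18]. The identity behind Lemma 9 is a form of the Chebyshev–Schröder root iteration. Theorem 4 uses an entropy count in the style of Kolmogorov and Vitushkin. Theorem 5 follows Shannon's idea of limiting a model of computation through differential algebraicity [19].

**Organization.** Section 2 defines the model. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2 Preliminaries and Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm, $P\varphi=\int\varphi\,dP$, and $\sigma_2(v)=(v_+)^2$. The Jacobian $\partial_\theta F$ has one column per coordinate of $\theta$. Constants never depend on $n$.

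### 2.1 ODE and meta-learning problem setup

We use the model of [1], with time rescaled so that the observation window is $[0,1]$. The parameter set $\Theta_0\subset\mathbb R^p$ is the closure of a bounded open set. The solution $x(\theta,t)\in\mathbb R^m$ is assumed to exist on $[0,T_{\rm pred}]$, where $T_{\rm pred}\ge1$, for all $\theta$ near $\Theta_0$. A context consists of independent observations

$$Z_i=(t_i,Y_i),\qquad Y_i=x(\theta,t_i)+\sigma\xi_i,\qquad t_i\sim\nu,\quad \xi_i\sim N(0,I_m),$$

with $t_i$ independent of $\xi_i$ and $\sigma>0$ fixed. Let $P_\theta$ be the law of $Z_i$ and $P_n$ the empirical measure.

A task has $\theta\sim\Pi$ and an independent query time $\tau\sim\nu'$ on $[0,T_{\rm pred}]$. The target $G(\theta,\tau)$ is $\theta$ for *estimation* and $x(\theta,\tau)$ for *prediction*. For either task, set

$$\mathcal R_n(g)=\mathbb E|g(Z_1,\dots,Z_n,\tau)-G(\theta,\tau)|^2,\qquad \mathcal B_n=\inf_g\mathcal R_n(g).$$

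The infimum is attained by the posterior mean $g_n^{\rm bayes}$, and

$$\mathcal R_n(g)-\mathcal B_n=\mathbb E|g-g_n^{\rm bayes}|^2. \tag{1}$$

The score, the Fisher information and the Cramér–Rao bound are

$$\ell_\theta(t,y)=\sigma^{-2}\partial_\theta x(\theta,t)^\top(y-x(\theta,t)),\qquad \mathcal I(\theta)=P_\theta[\ell_\theta\ell_\theta^\top],\qquad V(\theta,\tau)=\operatorname{tr}(\partial_\theta G\,\mathcal I^{-1}\partial_\theta G^\top).$$

### 2.2 Transformer architecture

**Definition 1 (Transformer, as in [1]).** A transformer is a finite alternating composition of token-wise maps $u\mapsto W_2\sigma_2(W_1u+b_1)+b_2$ and attention layers

$$X\mapsto X+\sum_hV_hX\operatorname{softmax}_{\rm col}\big((K_hX)^\top Q_hX\big).$$

Its input tokens are $(t_i,Y_i,\tau)$, and its output is read from the first token. An attention layer is *active* if some $V_h\neq0$, and *uniform* if all $Q_h=K_h=0$. The entries of $(K_hX)^\top Q_hX$ are its *scores*.

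There is no positional encoding or normalization, and the same weights are used for every $n$. The constructions in [1] use only uniform attention.

## 3 Theoretical results

### 3.1 Assumptions

**Assumption 1 (Polynomial drift).** For $t\in[0,1]$, the drift is a finite sum $f_\omega(x,t)=\sum_kc_k(\omega)f_k(x,t)$. The $f_k$ are polynomial maps, and the $c_k$ are rational functions whose denominators do not vanish on $\Theta_0$.

**Assumption 2 (Identifiability).** The map $\theta\mapsto P_\theta$ is injective on $\Theta_0$, and $\mathcal I(\theta)$ is positive definite there.

**Assumption 3 (Design and prior).** The design $\nu$ is uniform on $[0,1]$. The prior $\Pi$ is supported on $\Theta_0$ and has a lower semicontinuous Lebesgue density on $\mathbb R^p$.

**Remark 1.** Assumption 2 follows from the identifiability assumption of [1]. All three assumptions hold for the identifiable benchmarks used there: forced linear dynamics, logistic growth and the Stuart–Landau oscillator.

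### 3.2 Transformer construction for estimation and prediction

The mechanism is visible for $\dot x=-\omega x$ with $x_0>0$. Integration by parts gives $\omega=A/B$, where

$$A=P_\theta[(1-2t)y],\qquad B=P_\theta[t(1-t)y].$$

One attention layer computes the empirical versions $A_n$ and $B_n$. No feedforward network can divide them exactly. However,

$$3\int_0^1\sigma_2(1-bt)\,dt=\frac1b\qquad(b\ge1).$$

Fix $\lambda\ge1/\min_{\Theta_0}B$. A second attention layer then yields

$$\widehat\omega=3\lambda A_n\cdot\frac1n\sum_{i=1}^n\sigma_2(1-\lambda B_nt_i),$$

which converges to $\omega$ itself. The observation times act as quadrature nodes, so the arithmetic becomes more accurate at the same rate as the statistics. Our main theorem extends this to every family above and removes almost all of the added variance.

**Theorem 1 (One transformer for all context lengths).** *Let Assumptions 1–3 hold, let $T_{\rm pred}=1$, and let $\varepsilon\in(0,1)$. There is a single-head transformer with two active attention layers, both uniform, that outputs a parameter estimate and a prediction. For each of the two tasks, the corresponding output $\mathcal T$ satisfies*

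$$\mathcal R_n(\mathcal T)\le(1+\varepsilon)\,\mathcal B_n\qquad\text{for every }n\ge1. \tag{2}$$

*Moreover, there is a constant $C$ such that, for all $n\ge1$, $\theta\in\Theta_0$ and $\tau\in[0,T_{\rm pred}]$,*

$$\mathbb E_\theta|\mathcal T-G(\theta,\tau)|^2\le(1+\varepsilon)\frac{V(\theta,\tau)}n+\frac C{n^2}. \tag{3}$$

Adding the bounds for the two tasks gives the same guarantees for the joint task. The result extends past the observation window when the flow has an algebraic multiplication rule.

**Corollary 2 (Extrapolation).** *Let Assumptions 1–3 hold and let $k\ge T_{\rm pred}$ be an integer. Suppose that $x(\theta,\tau)$ is obtained from $(\theta,\tau,x(\theta,\tau/k))$ by a fixed finite sequence of arithmetic operations and square roots. Suppose also that all denominators are nonzero and all radicands positive on $\Theta_0\times[0,T_{\rm pred}]$. Then the conclusions of Theorem 1 hold on this horizon.*

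**Remark 2.** For logistic growth, $\dot x=rx(1-x/K)$ with $0<x_0<K$, the function $u=K/x-1$ satisfies $u(\tau)=u(\tau/k)^ku(0)^{1-k}$. For Stuart–Landau, $\dot\zeta=(a+i\omega-|\zeta|^2)\zeta$ with $0<|\zeta_0|^2<a$, the squared modulus is logistic and the phase $u=\zeta/|\zeta|$ obeys the same rule. Corollary 2 therefore covers both systems on every finite horizon, including the parameter ranges used in [1].

### 3.3 Lower bounds

We first show that the second attention layer is needed.

**Theorem 3 (One attention layer).** *Consider estimation for logistic growth under Assumption 3, with $0<x_0<K$ and $r>0$ on $\Theta_0$. Let $\mathcal T$ have at most one active attention layer, with any number of heads and with bounded scores. Then $\liminf_n\mathcal R_n(\mathcal T)>0$. The conclusion also holds if the inputs are first clipped coordinate-wise, in which case the scores are automatically bounded.*

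Next, rational dependence on $\omega$ cannot be relaxed to analytic dependence. This result places no restriction on depth or scores.

**Theorem 4 (Analytic families).** *There is a family $\dot x=h(\omega)$, with $h$ real analytic, that satisfies Assumptions 2 and 3 and has the following property. For estimation, $\mathcal B_n=O(1/n)$, but for every transformer $\mathcal T$ and every $\gamma>0$, one has $\mathcal R_n(\mathcal T)>n^{-\gamma}$ for all large $n$.*

Finally, it matters where the context samples the trajectory.

**Theorem 5 (Fixed times and unobserved dynamics).** *In each of the following settings, every transformer whose attention layers are all uniform has $\liminf_n\mathcal R_n(\mathcal T)>0$.*

*(a) Estimation for a planar quadratic family satisfying Assumptions 1 and 2, with a uniform prior and the design $\nu=\frac12(\delta_0+\delta_1)$.*

*(b) Prediction with $\nu'$ uniform on $[0,2]$, for a family satisfying Assumptions 1–3 whose drift is $C^1$ and polynomial on each of $[0,1]$ and $[1,2]$.*

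Both families are given explicitly in Appendix D.3.

### 3.4 Pretraining guarantees

The bounded class of [1, Section 3.3] clips the inputs, projects hidden tokens and outputs onto balls, and bounds the weights. Theorem 1 supplies a comparator in this class whose size does not depend on $n$.

**Corollary 6 (Pretraining at a fixed size).** *In the setting of Theorem 1 or Corollary 2, fix a task and $\varepsilon$. There are a depth, a width and a constant $C$ such that the following holds for all $n,M\ge1$ and $\delta\in(0,1)$, with suitable radii and weight bounds. With probability at least $1-\delta$, an $\varepsilon_{\rm opt}$-approximate empirical risk minimizer $\widehat g$ over the bounded class, trained on $M$ tasks of length $n$, satisfies*

$$\mathcal R_n(\widehat g)\le(1+C_0\varepsilon)\mathcal B_n+C_0\varepsilon_{\rm opt}+C\,\frac{\log(2nM/\delta)}M,$$

*where $C_0$ is universal.*

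In [1, Theorem 4], the within-task contribution to the excess risk is of order $\log n/n$ plus approximation terms. Here it is an arbitrarily small fraction of the Bayes risk.

## 4 Discussion

For polynomial ODEs observed at uniformly random times, finite model size does not force an error floor. A longer context provides numerical accuracy as well as statistical information.

Theorem 1 is an existence result in exact arithmetic. The weights depend on the family, the prior and $\sigma$, and we do not bound the size in terms of $\varepsilon$ or $p$. We also do not show that training at one context length finds such weights.

Two questions remain open. One is whether extrapolation without a floor is possible for every drift that is polynomial on the whole prediction horizon. The other is whether Theorem 5 extends to nonuniform attention.

## References

1. A. Ahmed and Y. Yang. In-context estimation and prediction for parametric ODEs. arXiv:2611.21268, 2026.
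2. E. Akyürek, D. Schuurmans, J. Andreas, T. Ma and D. Zhou. What learning algorithm is in-context learning? Investigations with linear models. *ICLR*, 2023.
3. Y. Bai, F. Chen, H. Wang, C. Xiong and S. Mei. Transformers as statisticians. *NeurIPS*, 2023.
4. N. Barnfield, S. Sen and P. Sur. Multi-layer cross-attention is provably optimal for multi-modal in-context learning. arXiv:2602.04872, 2026.
5. I. N. Bernstein. The analytic continuation of generalized functions with respect to a parameter. *Funct. Anal. Appl.* 6, 1972.
6. N. Brunel, Q. Clairon and F. d'Alché-Buc. Parametric estimation of ordinary differential equations with orthogonality conditions. *JASA* 109, 2014.
7. M. Ching, I. Popescu, N. Smith, T. Ma, W. G. Underwood and R. J. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014, 2026.
8. I. Dattner and S. Gugushvili. Application of one-step method to parameter estimation in ODE models. arXiv:1503.07973, 2015.
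9. I. Dattner and C. A. J. Klaassen. Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. *Electron. J. Stat.* 9, 2015.
10. T. Furuya, M. V. de Hoop and G. Peyré. Transformers are universal in-context learners. *ICLR*, 2025.
11. T. Furuya, M. V. de Hoop and G. Peyré. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.
12. A. Giannou et al. Looped transformers as programmable computers. *ICML*, 2023.
13. R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
14. T. Joo and D. Klabjan. Technical debt in in-context learning: diminishing efficiency in long context. arXiv:2502.04580, 2025.
15. M. Klazar. Bell numbers, their relatives, and algebraic differential equations. *J. Combin. Theory Ser. A* 102, 2003.
16. T. Nagler. Statistical foundations of prior-data fitted networks. *ICML*, 2023.
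17. T. Oaku. Algorithms for integrals of holonomic functions over domains defined by polynomial inequalities. *J. Symbolic Comput.* 50, 2013.
18. H. Ruzayqat, D. M. Bortz and V. Dukić. WAIVE-SDE: weak-form asymptotically-unbiased instrumental-variable estimation for SDEs. arXiv:2611.23951, 2026.
19. C. E. Shannon. Mathematical theory of the differential analyzer. *J. Math. and Phys.* 20, 1941.
20. The Stacks Project, Tag 00UE.
21. L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 1989.
22. R. Zhang, S. Frei and P. L. Bartlett. Trained transformers learn linear models in-context. *JMLR* 25, 2024.

# Appendices

**Overview.** Appendix A describes the statistics computed by two attention layers and states the background results. Appendix B constructs statistics whose population values equal the targets. Appendix C reduces their variance and proves Theorem 1 and Corollary 2. Appendix D proves the lower bounds, and Appendix E proves the pretraining guarantee. Assumptions 1–3 are in force in Appendices A–C.

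## A Definitions and Background Results

### A.1 Networks and statistics

A *network* is a finite composition of the token-wise maps in Definition 1. The identities $v^2=\sigma_2(v)+\sigma_2(-v)$ and $4uv=(u+v)^2-(u-v)^2$ show that all polynomials are networks. They also show that networks are closed under sums, products and concatenation. Every network is $C^1$ with locally Lipschitz derivative, and is polynomial on each piece of a finite semialgebraic partition.

We use two particular networks. The first, taken from [1], is

$$\operatorname{step}(v)=2\sigma_2(v)-4\sigma_2(v-\tfrac12)+2\sigma_2(v-1).$$

It rises from $0$ to $1$ on $[0,1]$ and is constant on either side. Products of shifted and rescaled steps give bump functions on boxes. The second is

$$\operatorname{clip}_R(v)=v-\tfrac12\big[\sigma_2(v-R)-\sigma_2(v-R-1)-\sigma_2(-v-R)+\sigma_2(-v-R-1)\big],$$

which is bounded and equals $v$ on $[-R,R]$.

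A *statistic* is a functional

$$S(P,\tau)=g(a,b),\qquad a=P[\varphi(\tau,z)],\qquad b=P[\chi(a,t)], \tag{4}$$

where $g,\varphi,\chi$ are networks and $z=(t,y)$. Statistics are closed under concatenation, composition with networks, and affine substitutions for $\tau$. The query $\tau$ is itself a statistic. We call $S$ *exact* for $F$ if $S(P_\theta,\tau)=F(\theta,\tau)$ for all $\theta\in\Theta_0$ and all $\tau$ in the range considered.

A uniform head can add the average of chosen coordinates to coordinates that were set to zero. Hence **every statistic $S(P_n,\tau)$ is computed by a single-head transformer with two active attention layers, both uniform.**

For a polynomial $q(t,x)$, let $q^\sharp=e^{-\sigma^2\Delta_x/2}q$. This is a finite sum, and $\mathbb Eq^\sharp(t,x+\sigma\xi)=q(t,x)$. Thus, for any network $k$,

$$P_\theta[k(\tau,t)q^\sharp(t,y)]=\int_0^1k(\tau,t)\,q(t,x(\theta,t))\,dt. \tag{5}$$

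The *influence function* $\dot S(\theta,\tau;z)$ is the derivative of $S((1-\eta)P_\theta+\eta\delta_z,\tau)$ at $\eta=0$. With $a,b$ evaluated at $P_\theta$, it equals

$$\dot S=\big(\partial_ag+\partial_bg\,P_\theta[\partial_a\chi]\big)(\varphi-a)+\partial_bg\,(\chi-b).$$

It obeys the chain rule. Differentiating under the integral, and using that $\ell_\theta$ has conditional mean zero given $t$, we obtain

$$P_\theta\dot S=0,\qquad P_\theta[\dot S\,\ell_\theta^\top]=\partial_\theta\big[S(P_\theta,\tau)\big]. \tag{6}$$

Let $\|\cdot\|$ be the norm of $L^2(\mu)$, where $\mu=\nu\otimes N(0,2\sigma^2I_m)$. Since the trajectories are uniformly bounded, $P_\theta\le C\mu$ on $\Theta_0$. By dominated convergence, $(\theta,\tau)\mapsto\dot S$ is continuous into $L^2(\mu)$.

**Lemma 7 (Linear expansion).** *If $g$ in (4) is bounded, then, uniformly in $(\theta,\tau)$,*

$$\mathbb E_\theta\big|S(P_n,\tau)-S(P_\theta,\tau)-P_n\dot S\big|^2\le C/n^2.$$

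*Proof.* Fix $a$ at its population value and put $\Delta=|(P_n-P_\theta)(\varphi,\chi,\partial_a\chi)|$. If $\Delta\le1$, expand $\chi$ to first order in $a$, uniformly in $t\in[0,1]$, and then expand $g$. The remainder is $O(\Delta^2)$. If $\Delta>1$, the remainder is $O(1+\Delta)=O(\Delta^2)$ because $g$ is bounded. The averaged functions have uniformly bounded fourth moments, so $\mathbb E\Delta^4=O(n^{-2})$. ∎

### A.2 The Bayes risk

The next lemma is the van Trees argument [13].

**Lemma 8.** *Let $\bar V=\iint V\,d\Pi\,d\nu'$. Then $\liminf_nn\mathcal B_n\ge\bar V>0$, and there is $c>0$ with $\mathcal B_n\ge c/n$ for all $n$.*

*Proof.* The function $V$ is continuous and positive. For prediction, positivity holds because $\partial x/\partial x_0$ is invertible.

Fix $\tau$. Take $\lambda=h^2$ below the prior density, with $h$ smooth and compactly supported in the interior of $\Theta_0$. Let $B=\partial_\theta G\,\mathcal I^{-1}$, let $p_\theta$ be the density of the context, and on $\{\lambda>0\}$ put

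$$W_k=\frac{\sum_j\partial_{\theta_j}(B_{kj}\lambda p_\theta)}{\lambda p_\theta}.$$

Integration by parts and a direct calculation give

$$\int\mathbb E_\theta[(g_n^{\rm bayes}-G)\cdot W]\,\lambda=\int V\lambda,\qquad\int\mathbb E_\theta|W|^2\,\lambda=n\int V\lambda+O(1).$$

By Cauchy–Schwarz, $\liminf_nn\int\mathbb E_\theta|g_n^{\rm bayes}-G|^2\,d\Pi\ge\int V\lambda$. By lower semicontinuity, the supremum over $\lambda$ is $\int V\,d\Pi$. Fatou's lemma in $\tau$ proves the first claim. The second follows because $\mathcal B_n$ is nonincreasing. ∎

### A.3 Results from algebra

**(F1) Local structure of étale maps [20].** Let $R\to S$ be a ring map that is étale at a prime $\mathfrak q$. Then there is $s\notin\mathfrak q$ such that $S[1/s]\cong(R[U]/(\Gamma))[1/B]$ as $R$-algebras, where $\Gamma$ is monic and $\partial_U\Gamma$ is invertible in this ring.

**(F2) Holonomic integrals ([5]; see [17, Sections 2–3]).** Let $\Psi(b)$, for $b$ in an open box, be a finite sum of integrals $\int\mathbf 1_S(b,z)k(b,z)e^{Q(b,z)}dz$. Here $S$ is semialgebraic, $Q$ is a polynomial, and $k$ is a polynomial in $z$ whose coefficients are analytic algebraic functions of $b$. Assume the integrands have Gaussian decay in $z$, locally uniformly in $b$. Then $\Psi$ is a holonomic distribution. In particular, outside an algebraic hypersurface it is analytic, and its partial derivatives span a finite-dimensional space over $\mathbb R(b)$.

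**(F3) Bell numbers [15].** Define $B_j$ by $e^{e^s-1}=\sum_jB_js^j/j!$. The formal series $\sum_jB_jX^j$ satisfies no nonzero algebraic differential equation over $\mathbb C(X)$.

## B Proofs for Exact Recovery

### B.1 Algebraic functions by averaging

**Lemma 9.** *Let $\mathcal K$ be a compact metric space, let $a:\mathcal K\to\mathbb R^r$ be continuous and injective, and let $F:\mathcal K\to\mathbb R$. Suppose that near each point of $\mathcal K$ there is a continuous vector function $v$ with*

$$E(a,v)=0,\qquad F=\varrho(a,v).$$

*Here $E$ is a polynomial system with $\partial_vE$ square and invertible at that point, and $\varrho$ is a rational function whose denominator is nonzero there. Then there are networks $g,\chi$ such that*

$$F=g\Big(a,\int_0^1\chi(a,t)\,dt\Big)\quad\text{on }\mathcal K. \tag{7}$$

*Proof.* Fix a point of $\mathcal K$, with values $(a_0,v_0)$. Near it, $v$ agrees with the analytic branch $v(a)$ given by the implicit function theorem. Let $\mathcal A$ be the set of germs at $a_0$ of functions of the form (7). It is an algebra containing the polynomials. Steps 1–3 show that $\varrho(a,v(a))\in\mathcal A$.

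**Step 1: a simple root, up to a factor.** Let $y(a)$ be an analytic real root of a polynomial $H(a,y)$, simple at $a_0$. We claim that

$$(H_y^4\,q)(a,y(a))\in\mathcal A\quad\text{for every polynomial }q(a,y). \tag{8}$$

Replace $H$ by $-H$ if necessary. Choose $[y_-,y_+]$ so that, for $a$ near $a_0$, it contains $y(a)$ and $H_y>0$ on it. Put $D=H_y^{-1}\partial_y$ and $\psi=H_y^4q$. Then $D\psi$ is a polynomial divisible by $H_y^2$, so $D^2\psi$ is a polynomial. The polynomial

$$\Phi=\psi-H\,D\psi+\tfrac12H^2D^2\psi$$

equals $\psi$ at the root and satisfies $\partial_y\Phi=\frac12H^2\partial_yD^2\psi$. On $[y_-,y_+]$, the function $\sigma_2(H)$ equals $H^2$ above the root and zero below it. Therefore

$$\psi(a,y(a))=\Phi(a,y_+)-\frac12\int_{y_-}^{y_+}\sigma_2(H(a,y))\,\partial_yD^2\psi(a,y)\,dy.$$

The integrand is a network. Rescaling the interval to $[0,1]$ proves (8).

**Step 2: reduction to one equation.** In $\mathbb R[a,v]/(E)$, invert $\det\partial_vE$ and the denominator of $\varrho$. The resulting ring is étale over $\mathbb R[a]$. By (F1), after inverting one more element that is nonzero at $(a_0,v_0)$, it has the form $A[1/c]$, where

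$$A=\mathbb R[a,U]/(\Gamma),\qquad c=B\,\partial_U\Gamma,$$

and $\Gamma$ is monic in $U$, of some degree $k$.

Substituting $v(a)$ maps this ring to real-analytic germs at $a_0$. The image $u(a)$ of $U$ is a simple root of $\Gamma$, and $c(a_0,u(a_0))\neq0$. When we say that a ring element lies in $\mathcal A$, we mean that its image does. Step 1 gives $c^4A\subset\mathcal A$, and it suffices to prove $A[1/c]\subset\mathcal A$.

**Step 3: removal of the factor.** For real $\lambda$, let $b_\lambda=c\,(U-\lambda)$. Let $\pi_\lambda(a,X)$ be the characteristic polynomial of multiplication by $b_\lambda$ on the free $\mathbb R[a]$-module $A$. Put $\delta_\lambda=\partial_X\pi_\lambda(a,b_\lambda)\in A$.

Consider a complex zero $(a,u_1)$ of $\Gamma$ at which $c\ne0$, and let $u_2,\dots,u_k$ be the other roots of $\Gamma(a,\cdot)$. At this point,

$$\delta_\lambda=\prod_{j\ge2}\big[c(a,u_1)(u_1-\lambda)-c(a,u_j)(u_j-\lambda)\big].$$

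A factor that vanished for all $\lambda$ would force $u_j=u_1$. This is impossible, since $c\ne0$ makes $u_1$ a simple root. So at each such point, $\delta_\lambda$ vanishes for at most $k-1$ values of $\lambda$.

Choose distinct reals $\lambda_1,\dots,\lambda_k$ such that $b_{\lambda_i}$ and $\delta_{\lambda_i}$ are nonzero at $(a_0,u(a_0))$. The $\delta_{\lambda_i}$ have no common complex zero on $\{\Gamma=0,\ c\neq0\}$. By the Nullstellensatz, the elements $\delta_{\lambda_i}^4$ generate the unit ideal of $A[1/c]$. It remains to show $\delta_\lambda^4A[1/c]\subset\mathcal A$ for each $\lambda=\lambda_i$.

The germ $y=1/b_\lambda$ is a root of the polynomial $H(a,X)=X^k\pi_\lambda(a,1/X)$, and $\partial_XH(a,y)=-y^{k-2}\delta_\lambda\neq0$. By (8), $\delta_\lambda^4b_\lambda^{-N}\in\mathcal A$ for all $N\ge4k$. For any $w\in A[1/c]$ and large $N$, we also have $wb_\lambda^N\in c^4A\subset\mathcal A$. Their product $\delta_\lambda^4w$ lies in $\mathcal A$, as required.

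**Step 4: gluing.** The map $a$ is a homeomorphism onto its image. So each point of $a(\mathcal K)$ lies in an open box such that $F$ has a representation $F_i$ of the form (7) whenever $a$ is in that box. By compactness, there are finitely many network bumps $\beta_i$ with values in $[0,1]$, each supported in such a box, with some $\beta_i$ equal to $1$ at every point of $a(\mathcal K)$. Then $\sum_iF_i\beta_i\prod_{j<i}(1-\beta_j)$ has the form (7) and equals $F$ on $\mathcal K$. ∎

### B.2 Parameters and trajectories

**Lemma 10.** *There are exact statistics for $\theta$, for $c(\omega)=(c_k(\omega))_k$, and for $x(\theta,\tau)$ with $\tau\in[0,1]$.*

*Proof.* Let $a_K(\theta)$ collect the integrals $\int_0^1t^jx(\theta,t)^\alpha dt$ with $j+|\alpha|\le K$. By (5), it is the $P_\theta$-average of a polynomial. For $j\ge1$ and a candidate $\theta'=(x_0',\omega')$, define

$$W_j=x_0'-j\int_0^1(1-t)^{j-1}x(\theta,t)\,dt+\sum_kc_k(\omega')\int_0^1(1-t)^jf_k(x(\theta,t),t)\,dt.$$

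For $K$ large enough, this is a rational function of $(a_K(\theta),\theta')$. Integration by parts shows that it vanishes at $\theta'=\theta$. Its derivative in $\theta'$ at that point, in the direction $(u,v)$, is

$$u+\int_0^1(1-t)^j\,\partial_\omega f_\omega(x(\theta,t),t)\,v\,dt.$$

Suppose this is zero for all $j$. Letting $j\to\infty$ gives $u=0$. Density of the polynomials then gives $\partial_\omega f_\omega\,v=0$ along the trajectory. The sensitivity equation yields $\partial_\theta x\,(u,v)\equiv0$, so $(u,v)=0$ by Assumption 2.

Hence, at each $\theta$, some $p$ scalar components of the $W_j$ have an invertible Jacobian in $\theta'$. This persists nearby, so by compactness one $K$ serves all of $\Theta_0$. Clearing denominators gives a polynomial system with the same property. By the implicit function theorem, $a_K$ is locally injective.

For large $K$, the sets $\{(\theta,\theta')\in\Theta_0^2:\theta\neq\theta',\ a_K(\theta)=a_K(\theta')\}$ are therefore compact. They decrease with $K$. Their intersection is empty, because the moments $\int t^jx\,dt$ determine the trajectory. So $a_K$ is injective for some $K$, and Lemma 9 gives exact statistics for $\theta$ and $c(\omega)$.

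Finally, let $L=\partial_t+\sum_kc_kf_k\cdot\nabla_x$ act on polynomials in $(t,x,c)$. With $c=c(\omega)$, Taylor's formula reads

$$x(\theta,\tau)=\sum_{i=0}^2\frac{\tau^i}{i!}(L^ix)(0,x_0,c)+\frac12\int_0^1\sigma_2(\tau-t)\,(L^3x)(t,x(\theta,t),c)\,dt. \tag{9}$$

Expand the right side in powers of $c$. It becomes a polynomial in $\tau$, $x_0$, $c$ and averages of the form (5), so it has an exact statistic. ∎

## C Proofs for the Risk Guarantees

Fix an exact statistic $\widehat\theta$ for $\theta$, and write $\iota$ for its influence function. Define the *defect* of a statistic by

$$\mathcal DS=\dot S-\partial_\theta\big[S(P_\theta,\tau)\big]\,\iota.$$

It compares the noise in $S$ with the noise from substituting $\widehat\theta$ into the population value of $S$. The defect obeys the chain rule and is continuous from $(\theta,\tau)$ into $L^2(\mu)$. Since $\Theta_0$ is the closure of its interior, exactness can be differentiated in $\theta$. In particular, $\mathcal D\widehat\theta=0$.

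### C.1 A solver whose truncation error is read from the context

**Lemma 11.** *For every polynomial $q(t,x)$, the function $\int_0^1q(t,x(\theta,t))\,dt$ has exact statistics $M$ with $\sup_\theta\|\mathcal DM\|$ arbitrarily small.*

*Proof.* Fix $\eta>0$.

**Coefficients.** Write $c=A/Q$ with polynomials $A,Q$, and let $\widetilde c$ be exact for $c$. For any polynomial $\rho$, the statistic

$$\widehat c=\widetilde c+\rho(\widehat\omega)\big(A(\widehat\omega)-Q(\widehat\omega)\widetilde c\big)$$

is exact and has defect $(1-\rho Q)\mathcal D\widetilde c$. Choose $\rho$ close enough to $1/Q$ that $\sup_\theta\|\mathcal D\widehat c\|\le\eta$.

**Integration.** Let $X(\tau)$ be exact for $x(\theta,\tau)$ on $[0,1]$, and let $q(t,x,c)$ be a polynomial. Take the composite Simpson rule on $[0,\tau]$, with nodes $s_j=j\tau/(2N)$ and weights $\tau w_j$. Its error on the function $s\mapsto\frac12(s-t)_+^2$ is

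$$K_N(\tau,t)=\tfrac16(\tau-t)\sigma_2(\tau-t)-\tfrac\tau2\sum_jw_j\sigma_2(s_j-t).$$

This is a network, and it tends to zero uniformly on $[0,1]^2$. The rule is exact on quadratics. By Taylor's formula, its error on any $C^3$ function $u$ is therefore $\int_0^1K_N(\tau,t)u'''(t)\,dt$. Consequently,

$$I_N[q,X](\tau)=\tau\sum_jw_j\,q(s_j,X(s_j),\widehat c)+P\big[K_N(\tau,t)\,(L^3q)^\sharp(t,y,\widehat c)\big]$$

is exact for $\int_0^\tau q(t,x(\theta,t),c(\omega))\,dt$. It is a statistic because powers of $\widehat c$ can be taken outside the last average.

The defect of the last term is $O(\sup|K_N|)$. The defect of the first term is a Simpson sum of a uniformly continuous $L^2(\mu)$-valued function. Thus, uniformly in $(\theta,\tau)$ as $N\to\infty$,

$$\mathcal DI_N[q,X](\tau)\longrightarrow\int_0^\tau\big[\partial_xq\,\mathcal DX(t)+\partial_cq\,\mathcal D\widehat c\big]\,dt. \tag{10}$$

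**Picard iteration.** Start from the statistic $X_0$ given by Lemma 10, and set

$$X_{i+1}=\widehat x_0+I_{N_i}\Big[\sum_kc_kf_k,\ X_i\Big].$$

Every $X_i$ is exact. Put $d_i(\tau)=\sup_\theta\|\mathcal DX_i(\tau)\|$. By (10), for large enough $N_i$,

$$d_{i+1}(\tau)\le C\int_0^\tau d_i(t)\,dt+C\eta,$$

where $C$ depends only on the ODE family. Hence $\sup d_i\le(C^i/i!)\sup d_0+Ce^C\eta$.

Choose $\eta$ small, then $i$ large, and then $N$ large. By (10), the statistic $M=I_N[q,X_i](1)$ has arbitrarily small defect. ∎

### C.2 From exactness to near efficiency

**Lemma 12.** *Suppose $G$ has an exact statistic $S$ on $\Theta_0\times[0,T_{\rm pred}]$. For every $\varepsilon>0$ there is a bounded statistic $S_1$ such that, for all $n,\theta,\tau$,*

$$\mathbb E_\theta|S_1(P_n,\tau)-G|^2\le(1+\varepsilon/4)\,V/n+C/n^2. \tag{11}$$

*Proof.* The efficient influence function is $e=\partial_\theta G\,\mathcal I^{-1}\ell_\theta$, and $P_\theta|e|^2=V$. Put $u=\dot S-e$. By (6),

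$$P_\theta u=0,\qquad P_\theta[u\,\ell_\theta^\top]=0.$$

The map $(\theta,\tau)\mapsto u$ is continuous on a compact set, and polynomials are dense in $L^2(\mu)$. Given $\eta>0$, we can therefore find a finite sum $\psi=\sum_j\beta_j(\theta,\tau)q_j^\sharp(z)$, with polynomials $\beta_j$ and $q_j$, such that $\sup_{\theta,\tau}\|\psi-u\|\le\eta$.

By Lemma 11, choose $M_j$ exact for $P_\theta q_j^\sharp$, with $\sum_j|\beta_j|\,\|\mathcal DM_j\|\le\eta$ for all $(\theta,\tau)$. Define

$$S_1=S-\sum_j\beta_j(\widehat\theta,\tau)\big(Pq_j^\sharp-M_j\big).$$

Each difference in parentheses vanishes at $P=P_\theta$. So $S_1$ is exact, and the derivatives of the $\beta_j$ do not enter its influence function. Since $\dot M_j=P_\theta[q_j^\sharp\ell_\theta^\top]\,\iota+\mathcal DM_j$, we get

$$\dot S_1-e=(u-\psi)+P_\theta(\psi-u)+P_\theta\big[(\psi-u)\ell_\theta^\top\big]\iota+\sum_j\beta_j\mathcal DM_j.$$

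The right side has norm at most $C\eta$, with $C$ independent of $\eta$. Since $\min V>0$, a small enough $\eta$ gives $P_\theta|\dot S_1|^2\le(1+\varepsilon/8)V$.

Now apply $\operatorname{clip}_R$ to each coordinate, with $R>\sup|G|$. This changes neither the population value nor the influence function. Lemma 7, the triangle inequality and Young's inequality give (11). ∎

### C.3 Proof of Theorem 1

We construct a statistic for each task and then concatenate the two. Lemmas 10 and 12 provide $S_1$. By (1), (11) and Lemma 8, there is $n_0$ such that

$$\mathbb E|S_1-g_n^{\rm bayes}|^2\le\tfrac\varepsilon2\mathcal B_n\qquad(n>n_0). \tag{12}$$

**A gate for short contexts.** Choose network bumps $\beta_0,\dots,\beta_{n_0}$ on $[0,1]$ with disjoint supports and integral one. Put

$$w=\operatorname{step}\Big(2\prod_{j=0}^{n_0}P_n\beta_j\Big)\in[0,1].$$

If $n\le n_0$, some support contains no observation time, so $w=0$. By Hoeffding's inequality, $\mathbb P(w<1)$ decays exponentially in $n$.

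Let $R'$ bound $|G|$ and the norm of every coordinate-wise $\operatorname{clip}_R$ output. Since $\mathcal B_n\ge c/n$, there is $n_1$ such that

$$4R'^2\,\mathbb P(w<1)\le\tfrac\varepsilon2\mathcal B_n\qquad(n>n_1). \tag{13}$$

**A statistic for $n\le n_1$.** Consider the inputs of length at most $n_1$ with $|Y_i|\le1/\eta$ and $|t_i-t_j|\ge\eta$ for $i\ne j$. They form a compact set, whose probability at each such length tends to one as $\eta\to0$.

On this set, $\tau$ and the polynomial moments of $P_n$ determine the input up to permutation, including its length. The posterior mean is continuous and permutation invariant. By Stone–Weierstrass, it is a uniform limit on this set of polynomials in $\tau$ and finitely many moments. Take $\eta$ small and apply $\operatorname{clip}_R$ to a sufficiently close polynomial. This gives a statistic $S_2$ with $|S_2|\le R'$ and

$$\mathbb E|S_2-g_n^{\rm bayes}|^2\le\tfrac\varepsilon2\mathcal B_n\qquad(n\le n_1). \tag{14}$$

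**Combination.** Let $\mathcal T=wS_1+(1-w)S_2$, which is again a statistic. By convexity,

$$\mathbb E|\mathcal T-g_n^{\rm bayes}|^2\le\mathbb E\big[w|S_1-g_n^{\rm bayes}|^2\big]+\mathbb E\big[(1-w)|S_2-g_n^{\rm bayes}|^2\big].$$

The first term is zero for $n\le n_0$ and is bounded by (12) otherwise. The second is bounded by (14) for $n\le n_1$ and by (13) otherwise. Their sum is at most $\varepsilon\mathcal B_n$, which proves (2).

The event $\{w<1\}$ depends only on the observation times. So $\mathcal T=S_1$ except with exponentially small probability, uniformly in $\theta$. Both are bounded, and (3) follows from (11). ∎

### C.4 Proof of Corollary 2

Lemma 12 and Appendix C.3 apply once $x(\theta,\tau)$ has an exact statistic on the whole horizon.

Let $a(\theta,\tau)$ consist of $\tau$, the moments $a_K(\theta)$, and the averages appearing in (9) at time $\tau/k$. This map is continuous and injective. By (9), $x(\theta,\tau/k)$ is a rational function of $(a,\theta)$.

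Start from the local polynomial system for $\theta$ in Lemma 10. For each square root in turn, add an unknown $v$ and the equation $v^2=\text{radicand}$, with denominators cleared. The enlarged Jacobian is block triangular, and it is invertible because every radicand is positive. The target is a rational function of $a$ and the unknowns, with nonzero denominator. Lemma 9 gives the exact statistic. ∎

## D Proofs for the Lower Bounds

### D.1 Proof of Theorem 3

Condition on $\theta$, $\tau$ and the first observation $z_1$. By the strong law, each head's output at the first token converges to

$$A(\theta)=P_\theta[e^{s}v]\big/P_\theta[e^{s}].$$

Here the score $s(z)$ is bounded, the value $v(z)$ has polynomial growth, and neither depends on $\theta$. The transformer's estimate of $r$ converges to a piecewise polynomial function of these limits, with finitely many pieces.

Suppose $\liminf\mathcal R_n=0$. By Fatou's lemma, the limit equals $r$ almost surely. Every $P_\theta$ is equivalent to Lebesgue measure on $[0,1]\times\mathbb R$. By Fubini's theorem, we can therefore fix $z_1,\tau,x_0,K$ and one polynomial $q$ such that

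$$r=q\big(A(x_0,r,K)\big) \tag{15}$$

on a set of $r$ of positive measure. In (15), $A$ collects all the heads.

The solution is $x=K/(1+(K/x_0-1)e^{-rt})$. It extends holomorphically in $r$ near each $r>0$, uniformly in $t\in[0,1]$. The Gaussian convolution of a function of polynomial growth is entire in the mean. Thus $A$ is analytic on $(0,\infty)$, and (15) holds for all $r>0$.

However, $0<x<K$ for all $r>0$, so the numerators of $A$ are bounded in $r$. The denominators are at least $e^{-\sup|s|}$. The right side of (15) is therefore bounded, a contradiction. Input clipping preserves every property used. ∎

### D.2 Proof of Theorem 4

Let $U_j$ be independent and uniform on $[-1,1]$, and put

$$u(a)=a+\sum_{j\ge1}10^{-j}U_j\cos(j\pi a).$$

This function is real analytic, $u'>1/2$, and $|u|\le2$ on $[0,1]$. Let $h=u^{-1}$. Draw $(x_0,a)$ uniformly from $[0,1]^2$ and set $\omega=u(a)$.

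The trajectory is $x_0+at$, so Assumptions 2 and 3 hold and the law of the context does not depend on $u$. The estimator $u\big(12P_n[(t-\frac12)y]\big)$ for $\omega$, together with $P_n[(4-6t)y]$ for $x_0$, shows that $\mathcal B_n=O(1/n)$.

Fix an architecture and an integer $k$, and let the weight vector $w$ have entries in $[-k,k]$. Let $n\ge2$ and $E_n=\{\max_i|Y_i|\le n\}$. On $E_n$, all tokens are bounded by $n^C$ and are $n^C$-Lipschitz in $w$. This follows by induction over the layers. Feedforward maps and scores have polynomially bounded derivatives, attention weights sum to one, and softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$.

Let $\bar\omega_w$ be the network's estimate of $\omega$, truncated to $[-2,2]$. Put $F_{w,n}(a)=\mathbb E[\bar\omega_w\mathbf 1_{E_n}\mid a]$. These functions do not depend on $u$, and they admit a $1/n$-net in $L^2[0,1]$ of size at most $n^{C'}$. By Jensen's inequality,

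$$\|F_{w,n}-u\|_{L^2[0,1]}^2\le\mathcal R_n(\mathcal T_w)+4\,\mathbb P(E_n^c).$$

Let $\gamma\in(0,1]$ and let $n$ be large. If some $w$ has $\mathcal R_n(\mathcal T_w)\le n^{-\gamma}$, then $u$ lies within $3n^{-\gamma/2}$ of the net.

For a fixed function $F$, the event $\|u-F\|_{L^2[0,1]}\le\eta$ confines each $U_j$ to an interval of length $2\sqrt2\,10^j\eta$. Its probability is therefore at most $C_J\eta^J$ for every $J$. Hence the probability that such a $w$ exists is $O(n^{C'-J\gamma/2})$, which is summable for large $J$.

Apply Borel–Cantelli, and intersect over the countably many architectures, integers $k$ and rational $\gamma$. Almost every $u$ has the stated property. ∎

### D.3 Proof of Theorem 5

Call an analytic function on an interval *differentially algebraic* (DA) if it and its derivatives generate a field of finite transcendence degree over $\mathbb R$. Equivalently, it satisfies a nonzero polynomial differential equation with constant coefficients. Sums, products and local inverses of DA functions are DA.

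Suppose all attention layers are uniform. Then each token is a network function of its own input and of successive averages $s_1,s_2,\dots$, where

$$s_{j+1}=P_n\,\varphi_j(z,\tau,s_1,\dots,s_j)$$

for networks $\varphi_j$. Networks are locally Lipschitz with polynomially growing constants. By induction and the strong law, these averages converge almost surely to the values defined by the same recursion under $P_\theta$. The limiting output is continuous in $(\theta,\tau,z_1)$.

**Lemma 13.** *Let $Q_a$ be the law of $(t,\kappa(t,a)+\sigma\xi)$, where $\kappa$ is a polynomial map and $t$ is uniform on $[0,1]$ or finitely supported. Fix $\tau$. Every open interval of values of $a$ contains a subinterval on which all the averages $s_j$ under $Q_a$ are DA in $a$.*

*Proof.* We argue by induction. Let $s(a)$ consist of $a$ and the averages already treated, and suppose its coordinates are DA. Let $b(a)$ be a maximal algebraically independent subfamily, with $b_1=a$.

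Every other coordinate is algebraic over $\mathbb R(b)$. Clear denominators in its minimal polynomial. The leading coefficient and the discriminant do not vanish identically along $b(a)$. After shrinking the interval, we therefore have $s(a)=N(b(a))$, where $N$ is analytic and algebraic on an open box.

A coordinate of the next average is $\Psi(b(a))$, where

$$\Psi(b)=\int\varphi(z,\tau,N(b))\,dQ_{b_1}(z).$$

This function is continuous. Splitting $\varphi$ into its polynomial pieces shows that (F2) applies. By algebraic independence, the curve $b(a)$ lies in no algebraic hypersurface. On a smaller interval, $\Psi(b(a))$ is thus analytic. Its derivatives belong to the field generated by $b(a)$, the derivatives of $b(a)$, and finitely many functions $(\partial^\alpha\Psi)(b(a))$. This field has finite transcendence degree. ∎

**Lemma 14.** *The function $\Lambda(\omega)=\int_0^1\exp\big(e^s-e-\omega(1-s)\big)\,ds$ is not DA on any interval.*

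*Proof.* Otherwise, the entire function $F(\omega)=e^{\omega+e-1}\Lambda(\omega)=\int_0^1e^{\omega s}e^{e^s-1}ds$ satisfies a nonzero polynomial differential equation on an interval, and hence everywhere. By Watson's lemma, as $\lambda\to+\infty$,

$$F^{(k)}(-\lambda)\sim\Big(-\frac d{d\lambda}\Big)^k\sum_{j\ge0}B_j\lambda^{-j-1}\qquad\text{for every }k\ge0.$$

So the formal series satisfies the corresponding equation. The substitution $X=1/\lambda$ then contradicts (F3). ∎

*Proof of Theorem 5.* In both parts, $\Theta_0$ is a small closed ball about $(1,0,0)$ and $\Pi$ is uniform.

Suppose $\liminf\mathcal R_n=0$. By Fatou's lemma and continuity, the limiting output equals the target throughout the support of $(\theta,\tau,z_1)$. Fix $\tau$ and $z_1$ in that support. Consider a curve of parameters along which the law is $Q_a$ and a coordinate of the target is analytic in $a$.

The limiting output is piecewise polynomial in the averages. On the subinterval given by Lemma 13, one polynomial piece agrees with this target coordinate at uncountably many points, and hence identically. So the target coordinate is DA on that subinterval. We now exhibit curves on which it is not.

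(a) Take

$$\dot x_1=x_1,\qquad\dot x_2=1-(x_1+\omega)x_2,\qquad\theta=(x_1(0),x_2(0),\omega).$$

For $\theta=(1,0,\omega)$, the state at time $1$ is $(e,\Lambda(\omega))$. Since $\Lambda'<0$, Assumption 2 holds for the two-point design when the ball is small.

Put $a=\Lambda(\omega)$. The observations have law $Q_a$ with $\kappa(t,a)=(1+(e-1)t,\ at)$. The target coordinate is $\omega=\Lambda^{-1}(a)$, which is not DA by Lemma 14.

(b) Take $\theta=x(0)\in\mathbb R^3$ and

$$\dot x=3\sigma_2(t-1)\,\big(x_1,\ 1-(x_1+x_3)x_2,\ 0\big).$$

The state is constant on $[0,1]$, so Assumptions 1–3 hold. On $[1,2]$, the time change $s=(t-1)^3$ gives the system in (a).

For $\theta=(1,0,a)$, the observations have law $Q_a$ with $\kappa(t,a)=(1,0,a)$. At $\tau=2$, the second coordinate of the target is $\Lambda(a)$, which is not DA. ∎

## E Proof for the Pretraining Guarantee

We use [1, Theorem 15 and Lemma 14]. For a bounded transformer class $\mathfrak T$ with $N$ parameters, they give, with probability at least $1-\delta$,

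$$\mathcal R_n(\widehat g)-\mathcal B_n\le C_0\Big\{\inf_{g\in\mathfrak T}\big[\mathcal R_n(g)-\mathcal B_n\big]+\varepsilon_{\rm opt}+\frac{B^2}M\Big[N\log\Big(e+\frac{MR_\Phi\mathfrak L_\Phi}B\Big)+\log\frac2\delta\Big]\Big\}.$$

Here $B$ depends only on the bounds for the output and the target. Once the size and the weight bounds are fixed, $R_\Phi$ is a constant, and $\mathfrak L_\Phi$ is polynomially bounded in the clipping radius $R_1$ and the hidden radius $R_2$.

Choose the size, weight bounds and output radius to accommodate the bounded transformer $\mathcal T$ of Appendix C.3. Take $R_1=C\sqrt{\log(2nM)}$, so that clipping changes the input with probability at most $1/M$. Take $R_2$ polynomial in $R_1$ and large enough that the projections do not affect $\mathcal T$ on clipped inputs.

The class then contains a predictor with excess risk at most $\varepsilon\mathcal B_n+C/M$. The quantities $N$, $B$ and $R_\Phi$ are constants, and $\log\mathfrak L_\Phi=O(\log(2nM))$. Substituting these into the bound proves Corollary 6. ∎
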